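# Energy Minimization via a Scale-Free Reduction of Separable Nonincreasing Convex Programs to Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex programs with arbitrary linear constraints whose objective is a linear function plus a sum of nonincreasing convex functions of single nonnegative variables. Speed-scaling open shops and Eisenberg–Gale markets have this form. We assume that the KKT conditions have a solution and that each derivative can be evaluated and inverted. We give a primal-dual algorithm that satisfies the linear KKT conditions exactly and every nonlinear one within a factor $1+\varepsilon$, however small the variable concerned. With $N$ variables, it solves $O(N^7\log^3(N/\varepsilon))$ linear programs built from the columns of the same matrix. It also performs $\mathrm{poly}(N,\log(1/\varepsilon))$ other operations on real numbers, counted at unit cost. These bounds do not depend on the matrix, the right-hand side or the objective. In particular, $\mathrm{poly}(n,m,\log(1/\varepsilon))$ real operations, including powers and roots, give a preemptive open-shop schedule for $n$ jobs and $m$ processors that is exactly optimal after each work is changed by a factor of at most $1+\varepsilon$. This holds even with release dates, deadlines and processor-dependent exponents.

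## 1 Introduction

Devanur et al. [10] showed that the primal-dual method can solve a nonlinear convex program, with the Karush-Kuhn-Tucker (KKT) conditions taking the place of complementary slackness. Their program describes a linear Fisher market. Its optimum is rational, and it was later solved in strongly polynomial time [19]. Bampis, Chau, Letsios, Lucarelli and Milis [1] carried the method over to a program whose optimum is in general irrational, the *speed-scaling preemptive open shop*.

In that problem there are $n$ jobs and $m$ processors. Operation $O_{ij}$ of job $j$ requires $w_{ij}$ units of work on processor $i$. Operations that share a job or a processor may not overlap, and all must finish by a deadline. A processor running at speed $s$ draws power $s^\alpha$, where $\alpha>1$. Thus an operation that is given time $p$ consumes energy $w_{ij}^\alpha p^{1-\alpha}$, and the total energy is to be minimized. The algorithm of [1] converges to the optimum. Its authors asked whether it runs in polynomial time and, if not, whether another primal-dual algorithm does.

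We study a stronger form of the latter question. Can such programs be solved in a number of steps that does not depend on the input numbers at all? The answer has to be approximate, and the kind of approximation matters. A nearly optimal total energy says nothing about an operation whose share of the energy is tiny. We therefore require the optimality condition of *every* variable to hold with a small relative error.

We show that, for all programs with separable nonincreasing convex costs, this task reduces to linear programming.

**Related Work.** The open-shop problem can be written as a convex cost flow problem [2]. Convex flows can be approximated in almost linear time when the data have quasi-polynomially bounded magnitudes [3]. For general integer matrices, Hochbaum and Shanthikumar [13] reduce separable convex minimization to linear programming. The number of their linear programs grows with the logarithm of the ratio of the range to the additive error, and the size of these programs grows with the largest subdeterminant. Hochbaum [12] showed that, for additive error, a dependence on the range cannot be avoided in the comparison and algebraic-tree models.

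Bounds independent of the objective and the right-hand side are known for particular objectives. Tardos [23] obtained one for linear programs with small integer matrices, and Vavasis and Ye [24] extended it to real data. Végh [25] treated convex flows for which two problem-specific oracles are available, which include quadratic flows and Fisher markets. Cui, Li and Miao [5] recently extended the theorem of Tardos to separable convex quadratic objectives. Among problems with irrational solutions, bounds polynomial in the dimension and $\log(1/\varepsilon)$ are known for matrix scaling [16] and frame scaling [9]. We know of no earlier bound of this kind that gives coordinatewise relative accuracy for the class considered here, or for the program of [1].

**Our contribution.** Our main result is Theorem 1. It applies to any real constraint matrix and any nonincreasing convex costs, normalized as in Section 2, provided that the KKT conditions have a solution. Each cost is accessed only by evaluating and inverting its derivative. The algorithm returns an exact primal and dual optimum of a program with the same constraints and linear costs, in which each nonlinear cost is rescaled by a factor of at most $1+\varepsilon$. It uses $O(N^7\log^3(N/\varepsilon))$ linear programs and needs no bound on the magnitude of the solution.

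Sections 2 and 3 give the definitions. Section 4 shows that problems with only one nonlinear variable suffice to determine the magnitudes of all variables, one after another. Section 5 handles a single nonlinear variable with a black-box solver for linear programs. Section 6 gives algorithms with $\mathrm{poly}(N,\log(1/\varepsilon))$ operations in total for small integer matrices and for generalized networks, and applies them to scheduling and markets. It also shows that no deterministic algorithm can have a bounded number of queries if increasing costs are allowed alongside decreasing ones.

All our bounds count operations on real numbers, and we do not bound bit lengths. The guarantee concerns a perturbation of the costs, and it does not say that every coordinate is close to the unperturbed optimum. We do not analyze the particular algorithm of [1].

## 2 Preliminaries

A function $f:[0,\infty)\to\mathbb R\cup\{+\infty\}$ is *admissible* if it is convex, lower semicontinuous, nonincreasing and finite on $(0,\infty)$, and its slopes tend to $0$ at infinity. A nonzero limiting slope can be moved into the linear part of the objective. Examples are $0$, $-\log t$, $-\sqrt t$ and $t^{1-\alpha}$.

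The *curve* of $f$ is
$$\Gamma=\{(\xi,\eta):\ \xi \text{ minimizes } f(t)+\eta t \text{ over } t\ge 0\}.$$
Where $f$ is differentiable, this is the graph of $-f'$. A point *dominates* another if it is at least as large in both coordinates. It does so *strictly* if it is larger in both. We use three elementary properties (see [21, Section 24] for the first).

- **(C1)** $\Gamma$ is a continuous path in the nonnegative quadrant along which $\xi$ never decreases and $\eta$ never increases. The words "before" and "after" refer to this order.
- **(C2)** The set of abscissae of $\Gamma$ is $(0,\infty)$ or $[0,\infty)$. The same holds for the set of ordinates.
- **(C3)** A point on a coordinate axis that dominates a point of $\Gamma$ belongs to $\Gamma$.

A *query* specifies an abscissa or an ordinate of $\Gamma$ and returns some point of $\Gamma$ with that coordinate. Queries, comparisons and the four arithmetic operations have unit cost.

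Following Minty [18], we approximate curves by staircases. Let $T=(p_1,\dots,p_L)$ be a list of distinct points $p_l=(\xi_l,\eta_l)$ of $\Gamma$, in order. Put $p_0=(0,\infty)$ and $p_{L+1}=(\infty,0)$. For $0\le l\le L$, *step* $l$ goes vertically from $p_l$ to $(\xi_l,\eta_{l+1})$ and then horizontally to $p_{l+1}$. The *staircase* $S(T)$ is the union of the steps. In particular, $S(\emptyset)$ consists of the two nonnegative half-axes.

The staircase is itself the curve of an admissible function. This function is bounded and piecewise linear, with slope $-\eta_l$ on $[\xi_{l-1},\xi_l]$ and slope $0$ beyond $\xi_L$.

**Proposition 1.**
*(i) No point of $S(T)$ strictly dominates a point of $\Gamma$.*
*(ii) Let $(\xi,\eta)$ lie on step $l$, where $1\le l<L$, and let $\theta\ge1$. If $\eta_l\le\theta\eta_{l+1}$, then $\Gamma$ contains a point $(\xi,\eta')$ with $\eta\le\eta'\le\theta\eta$. If $\xi_{l+1}\le\theta\xi_l$, then it contains a point $(\xi',\eta)$ with $\xi\le\xi'\le\theta\xi$. At most one query is needed to find the point.*

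*Proof.* Every point of $S(T)$ lies on an axis or is dominated by a point of $T$. Together with (C1), this gives (i).

For the first claim of (ii), take $p_l$ if $\xi=\xi_l$, and take $p_{l+1}$ if $\xi=\xi_{l+1}>\xi_l$. Otherwise $\eta=\eta_{l+1}$, and a query at $\xi$ returns an ordinate in $[\eta_{l+1},\eta_l]$. The second claim is symmetric. □

A *linear program over $A$* has the form $\min\{\tilde c^\top z:\tilde Az=\tilde b,\ \ell\le z\le u\}$, where $A$ has $N$ columns and $\tilde A$ consists of $O(N)$ copies of each of them. The bounds may be infinite. Solving it means finding optimal primal and dual solutions, or reporting that it is infeasible or unbounded.

## 3 Convex Programming Formulation and the KKT Conditions

Let $f_1,\dots,f_N$ be admissible, with curves $\Gamma_1,\dots,\Gamma_N$. We consider the program
$$\min\ c^\top x+\sum_{j=1}^N f_j(x_j)\qquad\text{subject to}\quad Ax=b,\quad x\ge0. \tag{CP}$$
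We assume that $N\ge2$ and that the rows of $A$ are linearly independent.

Call $(x,y)\in\mathbb R^N\times\mathbb R^N$ a *pair* if $Ax=b$ and $y=c-A^\top\pi$ for some $\pi$. Any two pairs satisfy
$$\sum_{i=1}^N (x_i-x_i')(y_i-y_i')=0, \tag{1}$$
because the kernel of $A$ is orthogonal to its row space.

The KKT conditions ask for a pair with
$$(x_j,y_j)\in\Gamma_j,\qquad 1\le j\le N. \tag{2}$$
They imply optimality, since $c^\top x-y^\top x$ is constant on the feasible set. **We assume throughout that (2) has a solution $(x^*,y^*)$.** This holds, for example, if the feasible set is bounded and contains a point at which every variable with $f_j\ne0$ is positive [21].

Let $0<\varepsilon\le1$. A pair is *$\varepsilon$-optimal* if for every $j$ there is $\theta_j\in[1,1+\varepsilon]$ such that
$$(\theta_jx_j,\,y_j)\in\Gamma_j\qquad\text{or}\qquad(x_j,\,\theta_jy_j)\in\Gamma_j. \tag{3}$$
If $f_j=0$, then (3) is exact complementary slackness. In general it has the following meaning.

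**Proposition 2.** *An $\varepsilon$-optimal pair satisfies exactly the KKT conditions of the program in which $f_j(t)$ is replaced by $f_j(\theta_jt)/\theta_j$ in the first case of (3), and by $f_j(t)/\theta_j$ in the second.*

*Proof.* In the first case $x_j$ minimizes $f_j(\theta_jt)+y_j\theta_jt$. In the second it minimizes $f_j(t)+\theta_jy_jt$. Divide by $\theta_j$. □

A *staircase system* is obtained from (2) by replacing every curve with a staircase.

**Proposition 3.** *The solutions of any staircase system form a nonempty convex set. If each staircase has $O(N)$ steps, a solution is found by one linear program over $A$.*

*Proof.* The system is the optimality system of (CP) with bounded piecewise linear costs. This becomes a linear program when each variable is split into its pieces. It is feasible because $x^*\ge0$. It is bounded because $y^*\ge0$, so that $c^\top x$ is bounded below on the feasible set. The solutions are therefore the product of its primal and dual optimal sets. □

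## 4 The Primal-Dual Algorithm

To satisfy (3) with a staircase, we must know which part of each curve to sample. The algorithm settles this for one variable at a time. It uses the following subroutines, which we construct in Section 5.

**Proposition 4.** *Let $L\ge2$. For each $i$, let $T_i$ be a list of at most $L$ points of $\Gamma_i$, any of which can be computed from its index with $O(1)$ operations and queries.*

*(i) A solution of the corresponding staircase system can be found with $O(N\log L)$ linear programs over $A$.*

*(ii) For any $j$, with $O(N^5\log^3(NL))$ linear programs over $A$ one can find a pair $(x^j,y^j)$ and a point $(\xi_j,\eta_j)\in\Gamma_j$ such that $(x^j_i,y^j_i)\in S(T_i)$ for all $i\neq j$, and*
$$x^j_j=4N\xi_j,\qquad 2N\eta_j\le y^j_j\le4N\eta_j. \tag{4}$$

*In both cases the number of queries and other operations is polynomial in $N$ and $\log L$.*

The algorithm keeps a set $U$ of unsettled variables, whose lists are empty. Each $j\in U$ is tried with its curve magnified by $4N$, while the nonlinear costs of the other unsettled variables are ignored. The variable with the largest product $x^j_jy^j_j$ is then settled.

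**Algorithm 1**

1. Set $U=\{1,\dots,N\}$ and $T_j=\emptyset$ for all $j$. Let $K$ be the least power of two with $K\varepsilon\ge8N$.
2. **While** $U\ne\emptyset$:
   - (a) For each $j\in U$, compute $(x^j,y^j)$ and $(\xi_j,\eta_j)$ by Proposition 4(ii).
   - (b) Choose $k\in U$ maximizing $x^k_ky^k_k$, and let $\mu$ be the maximum.
   - (c) If $\mu=0$, **return** the average of the pairs $(x^j,y^j)$, $j\in U$.
   - (d) Let $T_k$ consist of points of $\Gamma_k$ with ordinates $(1+l\varepsilon)\eta_k$ for $l=K,\dots,1$, then $(\xi_k,\eta_k)$, and then points with abscissae $(1+l\varepsilon)\xi_k$ for $l=1,\dots,K$. Remove $k$ from $U$.
3. **Return** a solution of the staircase system, computed by Proposition 4(i).

The points of $T_k$ are queried only when they are needed, and the answers are stored. In Line 2(d) we have $\mu>0$, so $\xi_k$ and $\eta_k$ are positive.

**Theorem 1.** *Suppose that $f_1,\dots,f_N$ are admissible and that the KKT conditions of (CP) have a solution. Then, for any real $A$, $b$ and $c$, Algorithm 1 returns an $\varepsilon$-optimal pair. It solves $O(N^7\log^3(N/\varepsilon))$ linear programs over $A$ and performs $\mathrm{poly}(N,\log(1/\varepsilon))$ queries, comparisons and arithmetic operations.*

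*Proof.* Proposition 4 is called at most $N^2+1$ times, with $L=2K+1=O(N/\varepsilon)$. This gives the bounds.

Let $(x,y)$ be the output. We first check that it solves the staircase system of the final lists. This is clear for Line 3. In Line 2(c), each $(x^j,y^j)$ solves that system because $x^j_jy^j_j=0$. By Proposition 3, so does their average.

Moreover, in Line 2(c), every $j\in U$ has $x_j\ge x_j^j/N\ge\xi_j$ and $y_j\ge y_j^j/N\ge\eta_j$. The point $(x_j,y_j)$ lies on an axis, so it belongs to $\Gamma_j$ by (C3).

It remains to prove (3) for a variable $k$ settled in Line 2(d). Take $U$, $\mu$ and the pairs $(x^j,y^j)$ from that iteration, and put $E=\sum_{i\in U}x_iy_i$.

Fix $j\in U$ and apply (1) to $(x,y)$ and $(x^j,y^j)$. For $i\notin U$, both points lie on $S(T_i)$, so the $i$-th term is at most zero. Hence the terms with $i\in U$ have a nonnegative sum. All coordinates are nonnegative, and $x^j_iy^j_i=0$ for $i\in U\setminus\{j\}$. Expanding the products gives
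$$x^j_j\,y_j+x_j\,y^j_j\ \le\ E+x^j_jy^j_j\ \le\ E+\mu. \tag{5}$$
By Proposition 1(i), either $x_j\le\xi_j$ or $y_j\le\eta_j$. In both cases (4) shows that the left-hand side of (5) is at least $2Nx_jy_j$. Summing over $j\in U$ gives $2NE\le N(E+\mu)$, that is, $E\le\mu$.

Now (5) with $j=k$ gives $x^k_ky_k+x_ky^k_k\le2x^k_ky^k_k$. Therefore
$$x_k\le2x^k_k<(1+K\varepsilon)\xi_k,\qquad y_k\le2y^k_k<(1+K\varepsilon)\eta_k .$$
Thus $(x_k,y_k)$ lies on neither the first nor the last step of $S(T_k)$. The ends of every other step have their abscissae or their ordinates within a factor $1+\varepsilon$. Proposition 1(ii) now gives (3). □

Inequality (5) is modeled on the standard comparison of two points of the central path [24].

## 5 Implementation of the Subroutines

We first treat one nonlinear variable when the other staircases have $O(N)$ steps. We then reduce long staircases to this case.

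### 5.1 One Nonlinear Variable

Fix $j$ and staircases $S_i$, $i\ne j$, with $O(N)$ steps each. Let $\Gamma=4N\Gamma_j$, which is the curve of the admissible function $(4N)^2f_j(t/4N)$. It has the same abscissae and ordinates as $\Gamma_j$. We want to intersect it approximately with
$$\Sigma=\{(x_j,y_j):\ (x,y)\text{ is a pair and }(x_i,y_i)\in S_i\text{ for all }i\ne j\}.$$

Let $\tilde f_i$ be the piecewise linear function of $S_i$, and put
$$\varphi(\xi)=\min\Big\{c^\top x+\sum_{i\neq j}\tilde f_i(x_i):\ Ax=b,\ x_j=\xi,\ x_i\ge0\text{ for } i\ne j\Big\}.$$
This function is convex and piecewise linear. It is finite at $x_j^*$, and $\varphi(\xi)-y_j^*\xi$ is bounded below. By linear programming duality, $(\xi,\eta)\in\Sigma$ exactly when $\xi$ minimizes $\varphi(t)-\eta t$.

Hence $\Sigma$ is an increasing path made of finitely many horizontal and vertical pieces, unbounded at both ends. It has $x_j^*$ as an abscissa and $y_j^*$ as an ordinate. The number of pieces may be exponential.

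We use the following notation.

- A *level* is the ordinate of a horizontal piece of $\Sigma$.
- $\mathrm{next}(\eta)$ is the least level greater than $\eta$, or $\infty$ if there is none.
- $\sigma^-(\eta)\le\sigma^+(\eta)$ are the ends, possibly infinite, of the section of $\Sigma$ at ordinate $\eta$. Both are $-\infty$ if $\eta$ is below all ordinates of $\Sigma$, and both are $+\infty$ if it is above them.

For $\eta<\eta'$ we have $\sigma^+(\eta)\le\sigma^-(\eta')$, with equality if no level lies strictly between them.

All the information we need about $\Sigma$ costs $O(1)$ linear programs over $A$ at a time.

- For a horizontal section, solve the program that minimizes $\varphi(t)-\eta t$. Its dual solution confines each $x_i$, $i\ne j$, to an interval. Minimize and maximize $x_j$ subject to these intervals.
- For a vertical section, solve the program defining $\varphi(\xi)$. Its primal solution confines each $y_i$, $i\ne j$, to an interval. Optimizing $y_j$ subject to these intervals is the dual of a linear program over $A$.
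- The same computation with all intervals equal to $[0,\infty)$ gives the range of ordinates of $\Sigma$.
- If $\sigma^+(\eta)$ is finite, $\mathrm{next}(\eta)$ is the top of the vertical section at that abscissa. If $\sigma^+(\eta)=-\infty$, it is the least ordinate of $\Sigma$. Otherwise it is $\infty$.
- A pair realizing a given $(\xi,\eta)\in\Sigma$ is obtained from the primal solution at $\xi$ and the dual solution at $\eta$.

Bisection among the levels would take a number of steps depending on their magnitudes. The next proposition lets us avoid this. It is a multiplicative counterpart of a lemma of Goemans on geometrically decreasing signed sums (see [20]). Its proof is a pigeonhole argument of the kind used by Strassen [22].

Call $r_1,\dots,r_k$ a *squaring chain* if $r_1\ge2$ and $r_{i+1}\ge r_i^2$ for all $i<k$.

**Proposition 5.** *Let $a\in\mathbb R^D$. Suppose that $r_i=g_i(a)/h_i(a)$, $1\le i\le k$, is a squaring chain. Here each $g_i$ and $h_i$ is an integer polynomial of degree at most $\delta$ whose coefficients have absolute values summing to at most $H$. Then*
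$$2^k\le(k\delta+1)^D\,\big(k\log_2(2H)+2\big).$$

*Proof.* By induction, $r_i\ge2r_1\cdots r_{i-1}$. List the products $r_I=\prod_{i\in I}r_i$, for $I\subseteq\{1,\dots,k\}$, in increasing order of $\sum_{i\in I}2^i$. Each is at least twice the previous one. Hence the $2^{2^k}$ subset sums of these products are distinct.

Put $F_I=\prod_{i\in I}g_i\prod_{i\notin I}h_i$. Since $F_I(a)=r_I\prod_ih_i(a)$, the $2^{2^k}$ subset sums of the polynomials $F_I$ are distinct too. Each has degree at most $k\delta$ and integer coefficients of absolute value at most $(2H)^k$. There are at most $(2(2H)^k+1)^{(k\delta+1)^D}$ such polynomials. Taking logarithms gives the claim. □

**Proposition 6.** *A squaring chain whose terms are ratios of positive levels has length $O(N^2\log N)$.*

*Proof.* Let $z$ be a level. There are two pairs $(x,y)$ and $(x',y)$, on the staircases $S_i$, with $y_j=z$ and $x_j\ne x'_j$. If $i\ne j$ and $x_i\ne x_i'$, then $y_i$ is the ordinate of a horizontal piece of $S_i$.

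Choose a minimal dependent set of columns of $A$ that contains $j$ and lies in the support of $x-x'$. By Cramer's rule, it supports a vector $v\in\ker A$ with $v_j\ne0$ whose nonzero entries are subdeterminants of $A$ up to sign. Since $v^\top y=v^\top c$,
$$z=\frac{v^\top c-\sum_{i\ne j}v_iy_i}{v_j}.$$
Let $a$ list the entries of $A$ and $c$ and the ordinates of all horizontal pieces of the $S_i$. It has $D=O(N^2)$ entries. A ratio of two levels then has the form in Proposition 5, with $\delta=2N$ and $H=4(N!)^2$. The inequality there gives $k=O(N^2\log N)$. □

Call a point $(\xi,\eta)\in\Gamma$ *high* if $\xi<\sigma^-(\eta)$, and *low* if $\xi>\sigma^+(\eta)$. Every other point of $\Gamma$ lies on $\Sigma$. Any point before a high point is high, and any point after a low point is low.

To *test* a number $\eta>0$, we query $\Gamma$ at that ordinate. If the returned point lies on $\Sigma$, the whole search stops. Otherwise we call $\eta$ high or low according to that point. No low number exceeds a high one.

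**Proposition 7.** *Let $\eta$ be zero or low, and let $z=\mathrm{next}(\eta)$. If $z$ is infinite or high, then a point of $\Gamma\cap\Sigma$ can be found with $O(1)$ queries and linear programs.*

*Proof.* Let $\xi=\sigma^+(\eta)$. If $z$ is finite and high, then $\xi=\sigma^-(z)$ is finite and exceeds the abscissa of the tested point, so $\xi>0$. If $z=\infty$, then $\xi$ is the supremum of the abscissae of $\Sigma$, so $\xi\ge x_j^*$.

Suppose that $\xi$ is finite. By (C2) it is an abscissa of $\Gamma$, and a query returns a point $(\xi,\eta')$. If $z$ is finite, this point is strictly to the right of the high point, so $\eta'\le z$. If $\eta$ is low, it is strictly to the left of the low point, so $\eta'\ge\eta$. These inequalities are trivial when $z=\infty$ or $\eta=0$, respectively. The point therefore lies on the vertical piece of $\Sigma$ at $\xi$.

Suppose that $\xi=\infty$. Then $\eta$ is not low, so $\eta=0$ and $\Sigma$ has no positive ordinate. Thus $y_j^*=0$, and $\Sigma$ contains a ray of the horizontal axis going to the right. By (C3), so does $\Gamma$. A query at ordinate $0$ and the section of $\Sigma$ at $0$ give a common point. □

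For $\eta$ zero or low, the procedure $\mathrm{Advance}(\eta)$ computes $z=\mathrm{next}(\eta)$ and tests it if it is finite. If $z$ is low, it returns $z$. Otherwise the whole search stops with a point of $\Gamma\cap\Sigma$.

The search below alternates such steps with jumps ahead, as the accelerated Newton–Dinkelbach method [7] does. Our jumps are made on a logarithmic scale.

**Algorithm 2**

1. Set $z=\mathrm{Advance}(0)$.
2. Set $u=z$ and $t=2z$.
3. **While** the test finds $t$ low, set $u=\mathrm{Advance}(t)$ and then $t=u^2/z$.
4. If $u=z$, **return** the tested points with ordinates $2z$ and $z$. Otherwise set $z=u$ and go to Line 2.

**Proposition 8.** *With $O(N^4\log^2N)$ queries and linear programs, Algorithm 2 finds either a point of $\Gamma\cap\Sigma$, or a high point and a low point whose ordinates have ratio $2$.*

*Proof.* The numbers $z$ and $u$ are always positive low levels. So the output has the stated form.

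In one execution of Line 3, the successive new values of $u/z$ form a squaring chain. By Proposition 6, there are $O(N^2\log N)$ of them.

Let $z_1,\dots,z_h$ be the values of $z$ up to any moment. For $i<h$ we have $z_{i+1}>2z_i$, and $z_{i+1}^2/z_i$ was found to be high. Since $z_h$ is low, $z_h\le z_{i+1}^2/z_i$. Equivalently,
$$z_h/z_i\ge(z_h/z_{i+1})^2 .$$
Thus $z_h/z_{h-1},\dots,z_h/z_1$ is also a squaring chain, and $h=O(N^2\log N)$. □

We will run this search for several paths $\Sigma$, and all the answers must lie on one staircase. For this purpose we keep a list $T$ of points of $\Gamma$. A step between two points of $T$ is *short* if the ordinate of its first end is at most twice that of its second.

**Proposition 9.** *With $O(N^4\log^2N+|T|)$ queries and linear programs, we can add at most two points to $T$ and find a point of $\Sigma$ that is in $T$ or on a short step of $S(T)$. No point is inserted between the ends of an existing short step.*

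*Proof.* A step from a high point to a low point meets $\Sigma$, because $\Sigma$ separates its ends. One horizontal and one vertical section of $\Sigma$ locate an intersection.

Classify all points of $T$. If one lies on $\Sigma$, return it. If the last high point and the first low point exist and form a short step, return an intersection with that step.

Otherwise run Algorithm 2. A point of $\Gamma\cap\Sigma$ comes after all high points and before all low ones, so we may insert and return it. If instead we get a high point $p$ and a low point $q$, insert $p$ if it comes after all high points of $T$. Likewise, insert $q$ if it comes before all low points. The last high point and the first low point now form a short step, and we return an intersection with it. □

### 5.2 Long Staircases

We now adapt the reweighting method of Clarkson [4], with quantiles in place of random samples.

*Proof of Proposition 4.* We prove both parts together. In (ii), the variable $j$ is *free*: instead of $T_j$, it has a list $T$ of points of $4N\Gamma_j$, initially empty. In (i), no variable is free.

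For every other variable $i$, give each step of $S(T_i)$ weight $1$, and let $W_i$ denote their current total weight. We call these steps *fine*. Repeat the following round.

- Lay the weights of the fine steps along $[0,W_i]$. For each multiple of $W_i/6N$ in this interval, mark a step containing it. The finite ends of the marked steps define a *coarse* staircase with $O(N)$ steps. Each coarse step is either a fine step or spans fine steps of total weight at most $W_i/6N$.
- Find a pair $(x,y)$ on the coarse staircases. Use Proposition 3 in case (i) and Proposition 9 in case (ii).
- Call a non-free variable $i$ *violated* if $(x_i,y_i)\notin S(T_i)$. If there is none, stop. Otherwise, for each violated $i$, take a coarse step containing $(x_i,y_i)$ and double the weights of the fine steps that it spans.

Suppose that $t$ rounds end without stopping. A round multiplies $W_i$ by at most $1+1/6N$, so $W_i\le(L+1)e^{t/6N}$.

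By Proposition 9, the points $(x_j,y_j)$ of the free variable from all these rounds lie on $S(T)$, where $T$ is the list after round $t$. Let $(\bar x,\bar y)$ solve the staircase system formed by the fine staircases and, for the free variable, $S(T)$. It exists by Proposition 3. For each non-free $i$, call three fine steps *special*:

- one step containing $(\bar x_i,\bar y_i)$;
- the last step containing a point with abscissa $\bar x_i$;
- the first step containing a point with ordinate $\bar y_i$.

We claim that every round doubles the weight of a special step. Suppose that some round does not. Let $i$ be violated in it, and let the chosen coarse step go from $(\xi,\eta)$ to $(\xi',\eta')$. Then
$$\xi\le x_i<\xi',\qquad \eta'\le y_i<\eta .$$
Indeed, if $x_i=\xi'$ or $y_i=\eta$, then either the point is an end of the coarse step or that step is a straight segment. In both cases the point would lie on the fine staircase.

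The special step containing $(\bar x_i,\bar y_i)$ comes before or after the spanned steps. If it comes before, then $\bar x_i\le\xi$ and $\bar y_i\ge\eta$. The equality $\bar x_i=\xi$ would put the second special step among the spanned ones. Hence $\bar x_i<x_i$ and $\bar y_i>y_i$. If it comes after, the third special step shows in the same way that $\bar x_i>x_i$ and $\bar y_i<y_i$.

So $(x_i-\bar x_i)(y_i-\bar y_i)<0$ for every violated $i$. For every other variable, including the free one, the two points lie on a common staircase and the product is at most zero. This contradicts (1) and proves the claim.

There are at most $3N$ special steps, so one of them has weight at least $2^{t/3N}$. Thus $2^{t/3N}\le(L+1)e^{t/6N}$, which gives $t=O(N\log L)$. Since $|T|\le2t$, Propositions 3 and 9 give the stated numbers of linear programs.

The weights of each variable are constant on $O(t)$ blocks of consecutive steps. Marked steps and membership in $S(T_i)$ are found by binary search. Hence the remaining work is polynomial in $N$ and $\log L$.

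Finally, in case (ii), the last point $(x_j,y_j)$ is in $T$ or on a short step. By Proposition 1(ii), we find $(x_j,\eta')\in4N\Gamma_j$ with $y_j\le\eta'\le2y_j$. The point $(\xi_j,\eta_j)=(x_j,\eta')/4N$ satisfies (4). □

## 6 Applications and a Lower Bound

We use two known results in the real-number model, with square roots allowed.

- A linear program with an integer matrix can be solved in a number of operations polynomial in its dimensions and the encoding length of the matrix, for arbitrary real costs and right-hand sides [8, 24].
- A linear program with at most two nonzero entries per column, and with bounds on the variables, can be solved in a number of operations polynomial in its dimensions [6].

Both classes of matrices are closed under copying columns. Theorem 1 therefore gives the following.

**Theorem 2.** *In the setting of Theorem 1, suppose that $A$ has integer entries with $\mathrm{poly}(N)$ bits, or at most two nonzero entries per column. Then an $\varepsilon$-optimal pair can be found with $\mathrm{poly}(N,\log(1/\varepsilon))$ queries and real operations in total.*

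For general matrices, the linear programming subroutine cannot be dispensed with. When all $f_j$ vanish, an $\varepsilon$-optimal pair is an exact solution of a linear program. Thus the conclusion of Theorem 2 holds for all real matrices if and only if linear programs can be solved in a number of real operations polynomial in their dimensions.

We now return to the open shop. We allow each job a release date $r_j$ and a deadline $d_j>r_j$, and each processor its own exponent $\alpha_i>1$. Let $\alpha=\max_i\alpha_i$.

**Theorem 3.** *With $\mathrm{poly}(n,m,\log(1/\varepsilon))$ real operations, including raising to the powers $\alpha_i$ and $1/\alpha_i$, one can compute works $\tilde w_{ij}\in[w_{ij}/(1+\varepsilon),\,w_{ij}]$ and a preemptive open-shop schedule of exactly minimum energy for them.*

*Run the same timetable with the original works, and let $Q$ be any set of operations. The energy spent on $Q$ is at most $(1+\varepsilon)^\alpha$ times the energy spent on $Q$ in any feasible schedule that gives the other operations the same processing times.*

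*Proof.* Ignore operations with zero work, and cut time at all release dates and deadlines. For each resulting interval $I\subseteq[r_j,d_j]$, let $p_{ijI}\ge0$ be the time given to $O_{ij}$ in $I$, and let $p_{ij}=\sum_Ip_{ijI}$.

These times can be realized if and only if every job and every processor has load at most $|I|$ in every interval $I$. A timetable is then found with polynomially many operations [11]. By convexity each operation runs at constant speed, so its energy is the admissible function $f_{ij}(p)=w_{ij}^{\alpha_i}p^{1-\alpha_i}$ of $p=p_{ij}$.

After adding slack variables we obtain (CP), with $O(mn^2)$ variables and a $\{0,\pm1\}$ matrix. Its feasible set is bounded and contains a point with all $p_{ij}>0$. Hence Theorem 2 applies.

Replacing $f_{ij}(p)$ by $f_{ij}(\theta p)/\theta$ divides $w_{ij}$ by $\theta$. Replacing it by $f_{ij}(p)/\theta$ divides $w_{ij}$ by $\theta^{1/\alpha_i}$. The first claim now follows from Proposition 2.

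Let $E_Q$ and $\tilde E_Q$ denote the energy of $Q$ for the original and the modified works. If the feasible times $p'$ agree with our times $p$ outside $Q$, then
$$E_Q(p)\le(1+\varepsilon)^\alpha\tilde E_Q(p)\le(1+\varepsilon)^\alpha\tilde E_Q(p')\le(1+\varepsilon)^\alpha E_Q(p').$$
This proves the second claim. □

Theorem 2 also covers any convex power function $P:[0,\infty)\to[0,\infty)$ with $P(0)=0$, given the corresponding queries, because $pP(w/p)$ is admissible.

For an Eisenberg–Gale market [14] with budgets $B_j$, take $f_j(t)=-B_j\log t$. Its curve is $\xi\eta=B_j$, so a query is one division. An $\varepsilon$-optimal pair is an exact optimum for budgets in $[B_j/(1+\varepsilon),B_j]$. In particular, Theorem 2 applies to Kelly's network market [15] with any number of source-sink pairs, provided that each pair is joined by a path of positive capacity.

Finally, we show that the monotonicity assumption cannot simply be dropped. We define curves, queries and $\varepsilon$-optimality for a nondecreasing convex function by the same formulas as before.

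**Proposition 10.** *Consider $\min\{f_1(x_1)+f_2(x_2):x_1=x_2\ge0\}$, where $f_1$ is admissible, $f_2$ is convex and nondecreasing, and the KKT conditions have a solution. No deterministic algorithm finds a $1$-optimal pair with a bounded number of queries on all such instances.*

*Proof.* Reflect $\Gamma_2$ in the horizontal axis to obtain an increasing curve $\Gamma_2'$. The task is to find a point within a factor $2$, in each coordinate, of both $\Gamma_1$ and $\Gamma_2'$.

An adversary keeps a rectangle in the open positive quadrant. The curve $\Gamma_1$ enters at its top left corner and leaves at its bottom right corner, while $\Gamma_2'$ joins the other two corners. Only the parts between these corners are undecided.

If the line of a query cuts the rectangle, the adversary keeps the part that is larger on a logarithmic scale. It extends both curves along the boundary of the discarded part and answers with a new corner. Other queries are answered from the decided parts. Each query at most halves one logarithmic side length.

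Given any bound on the number of queries, start with a rectangle so large that the final one contains two points far from each other and from its boundary. For either point, complete $\Gamma_1$ along the top side, vertically through the point, and along the bottom side. Complete $\Gamma_2'$ along the left side, horizontally through the point, and along the right side. Every valid output is then within a constant factor of the chosen point. Thus no output is valid for both completions. □

## 7 Conclusions

We have reduced convex programs with separable nonincreasing costs to a number of linear programs that depends only on the dimension and the relative accuracy. For the speed-scaling open shop, this gives a primal-dual algorithm whose number of real operations is independent of the works and the time windows.

The exponent in our bound is large, and it would be useful to have a faster combinatorial implementation for the open shop. We also leave open whether Theorem 1 extends to all separable convex costs when one may query the intersection of two rescaled curves. Proposition 10 shows that some stronger form of access is necessary.
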